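\documentclass[12pt]{article}
\usepackage[a4paper, top=2.5cm, bottom=2.5cm, left=2.2cm, right=2.2cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\def\R{\mathbb R}
\def\N{\mathbb N}
\def\allone{\mathbf 1}
\def\pstar{\mathcal P^*}

\begin{document}

\title{A Short Proof of the Perron-Frobenius Theorem\\ for Strongly Aperiodic Stochastic Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parasnis, Franceschetti, and Touri proved that a strongly aperiodic chain of $n\times n$ stochastic matrices has a uniformly positive absolute probability sequence if and only if it is approximately reciprocal, and that in this case the absolute probability sequence is unique if and only if the infinite flow graph is connected. We give a short, self-contained proof of both assertions. They follow from one estimate on the probability of a set of states, proved by downward induction on the size of the set. For fixed aperiodicity and reciprocity constants, the resulting lower bound decays exponentially in $n$, which is unavoidable. The same argument proves the continuous-time versions for locally integrable weights.
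\end{abstract}

\section{Introduction}

By the Perron-Frobenius theorem, an irreducible stochastic matrix has exactly one stationary distribution, and that distribution is positive. When the matrix changes with time, as it does in distributed averaging and opinion dynamics, Kolmogorov's absolute probability sequences~\cite{kolmogorov} take the place of stationary distributions. Parasnis, Franceschetti, and Touri~\cite{pft} extended both assertions to chains whose diagonal entries are bounded away from zero. For these chains, a uniformly positive absolute probability sequence exists exactly when the chain is \textit{approximately reciprocal}: over every time interval, the weights crossing each cut in the two directions are comparable up to an additive constant. Given this, uniqueness is equivalent to connectivity of the infinite flow graph.

The difficult part is the sufficiency of approximate reciprocity. Its proof in~\cite{pft} is an induction on the matrix dimension, carried out in a larger class of substochastic chains. Each step divides time into intervals, extracts two smaller chains on each interval, and verifies the hypotheses for them. The intervals are then joined using a second inductive lemma, which converts sums of entries into products, and a theorem on products of irreducible matrices. The proof of uniqueness also relies on a stability theorem from~\cite{touri} and an ergodicity criterion from~\cite{blackwell}.

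We instead follow one scalar, the probability of a fixed set of states. Our contributions are the following.
\begin{enumerate}
\item For strongly aperiodic, approximately reciprocal chains, we bound this probability from below by summing a conservation law over a single time interval (Proposition~\ref{prop:main}). The positivity theorem (Theorem~\ref{thm:main}) follows, with an explicit constant.
\item If the infinite flow graph of such a chain is connected, the same estimate applies to \textit{every} absolute probability sequence. Uniqueness (Theorem~\ref{thm:unique}) then follows as it does for a single matrix.
\item We treat continuous time directly, without sampling (Theorems~\ref{thm:ct_main} and~\ref{thm:ct_unique}). When reciprocity is stated over all intervals, the weights need only be locally integrable.
\item We recover infinite flow stability for strongly aperiodic, approximately reciprocal chains, as well as the substochastic estimate of~\cite{pft}.
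\end{enumerate}
The discrete-time proofs use only elementary inequalities and the compactness of the probability simplex.

Section~\ref{sec:prelim} contains the definitions and Section~\ref{sec:results} the four theorems, numbered as in~\cite{pft}. Section~\ref{sec:applications} gives the two applications, and Section~\ref{sec:conclusion} concludes.

\textit{Related Works:} The closest work is~\cite{pft}, which contains the only earlier proof of the full result known to us. The characterizations are due to its authors, and so is the proof of necessity, which we include for completeness. Earlier, Touri and Nedi\'c~\cite{tn} introduced Class $\pstar$ and showed that it contains the strongly aperiodic cut-balanced chains, for which the additive constant is zero. They also proved convergence of products for weakly aperiodic chains in $\pstar$. Bolouki and Malham\'e~\cite{bm} derived the deterministic case of that result from Sonin's decomposition theorem. Martin and Hendrickx~\cite{mh} and Xia et al.~\cite{xia} studied reciprocity over time windows by passing to a sampled cut-balanced chain.

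Several ideas used here have precedents. Lorenz~\cite{lorenz} and Chazelle~\cite[Theorem 2.5]{chazelle} bound the positive entries of a product of stochastic matrices independently of its length, when the factors have positive diagonals, symmetric zero patterns, and positive entries at least $\rho$. Chazelle's bound $\rho^{n-1}$ has the same form as ours. Hendrickx and Tsitsiklis~\cite{ht} use geometrically decreasing weights to absorb the ratio in the cut-balance condition, and our geometric thresholds serve a similar purpose. The construction of absolute probability sequences by compactness is classical~\cite{kolmogorov,blackwell}. The passage from column sums of products to Class $\pstar$ appears in~\cite[Lemma 8]{egc}. Subtracting the largest possible multiple of one positive solution from another is a standard device of Perron-Frobenius theory. Our addition is Proposition~\ref{prop:main} and its use for both assertions.

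\textbf{Terms and Notation:} We write $\N_0=\{0,1,\ldots\}$, $[n]=\{1,\ldots,n\}$, and $\bar S=[n]\setminus S$. The identity matrix, the all-ones vector, and the $r$-th basis vector are $I_n$, $\allone_n$, and $e_r$. Inequalities between vectors or matrices are entry-wise. A \textit{stochastic vector} has non-negative entries with sum $1$. A \textit{stochastic chain} is a sequence $\{A(k)\}_{k=0}^\infty$ of $n\times n$ matrices $A(k)=(a_{ij}(k))$ with stochastic rows. We put $A(N:k):=A(N-1)\cdots A(k)$ for $N>k$ and $A(k:k):=I_n$. For $S\subseteq[n]$ and $\pi(k)\in\R^n$, we use the scalars
\[
a_{S\bar S}(k):=\sum_{i\in S}\sum_{j\in\bar S}a_{ij}(k),\qquad \pi_S(k):=\sum_{i\in S}\pi_i(k),
\]
and call $\pi_S(k)$ the \textit{mass} of $S$ at time $k$.

\section{Preliminaries}\label{sec:prelim}

Throughout this section, $\{A(k)\}_{k=0}^\infty$ is a stochastic chain.

\begin{definition}[\textbf{Infinite Flow Graph}~\cite{touri,tn}]
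The infinite flow graph $G^\infty$ is the undirected graph on $[n]$ in which distinct $i,j$ are adjacent when $\sum_{k=0}^\infty(a_{ij}(k)+a_{ji}(k))=\infty$.
\end{definition}

\begin{definition}[\textbf{Absolute Probability Sequence}~\cite{kolmogorov}]
Stochastic vectors $\{\pi(k)\}_{k=0}^\infty$ form an absolute probability sequence of the chain if $\pi^T(k)=\pi^T(k+1)A(k)$ for every $k\in\N_0$.
\end{definition}

\begin{remark}\label{rem:limit}
Let $w$ be a stochastic vector. By compactness and diagonal extraction, every sequence of integers $N\to\infty$ has a subsequence along which $w^TA(N:k)$ converges for each $k$. The limits form an absolute probability sequence, because $A(N:k)=A(N:k+1)A(k)$ for $N>k$. We call it a \textit{limit sequence} of $w$.
\end{remark}

\begin{definition}[\textbf{Class $\pstar$}~\cite{touri,tn}]
An absolute probability sequence is \textit{uniformly positive} if there is a $p^*>0$ with $\pi(k)\ge p^*\allone_n$ for every $k$. Class $\pstar$ consists of the chains that have such a sequence.
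\end{definition}

\begin{definition}[\textbf{Strong Aperiodicity}~\cite{tn}]
The chain is strongly aperiodic, with constant $\gamma\in(0,1]$, if $a_{ii}(k)\ge\gamma$ for all $i$ and $k$.
\end{definition}

\begin{definition}[\textbf{Approximate Reciprocity}~\cite{pft}]
The chain is approximately reciprocal, with constants $p_0,\beta\in(0,\infty)$, if
\begin{equation}\label{eq:recip}
p_0\sum_{k=k_0}^{k_1-1}a_{S\bar S}(k)\le\sum_{k=k_0}^{k_1-1}a_{\bar SS}(k)+\beta
\qquad\text{for all }S\subseteq[n]\text{ and }0\le k_0<k_1.
\end{equation}
Decreasing $p_0$ preserves~\eqref{eq:recip}, so we always take $p_0\le1$.
\end{definition}

\section{Main Results}\label{sec:results}

\subsection{Discrete Time}

Let $\{\pi(k)\}_{k=0}^\infty$ be an absolute probability sequence. In passing from $\pi(k+1)$ to $\pi(k)$, the mass $\pi_i(k+1)a_{ij}(k)$ moves from $i$ to $j$. Only moves across the cut change the mass of $S$, so
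\begin{equation}\label{eq:balance}
\pi_S(k+1)-\pi_S(k)=\sum_{i\in S}\sum_{j\in\bar S}\bigl(\pi_i(k+1)a_{ij}(k)-\pi_j(k+1)a_{ji}(k)\bigr).
\end{equation}
As observed in~\cite{pft}, this identity gives necessity.

\begin{proposition}[\textbf{Necessity of Approximate Reciprocity}]\label{prop:nec}
Every chain in $\pstar$ is approximately reciprocal.
\end{proposition}

\begin{proof}
If $\pi(k)\ge p^*\allone_n$ for all $k$, the right side of~\eqref{eq:balance} is at least $p^*a_{S\bar S}(k)-a_{\bar SS}(k)$. The sum of the left side over $k_0\le k<k_1$ is at most $1$. Hence~\eqref{eq:recip} holds with $p_0=p^*$ and $\beta=1$.
\end{proof}

The same identity also gives sufficiency. Suppose that every set $S\cup\{j\}$ with $j\notin S$ always has mass at least $c$. Whenever the mass of $S$ is far below $c$, \textit{every} outside state then has mass at least $c/2$. By reciprocity, the flow from those states prevents $S$ from losing much more.

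\begin{proposition}[\textbf{Lower Bound on the Mass of a Set}]\label{prop:main}
Let $\{A(k)\}_{k=0}^\infty$ be a strongly aperiodic and approximately reciprocal stochastic chain with constants $\gamma,p_0,\beta$, and put
\begin{equation}\label{eq:kappa}
\kappa=\kappa(\gamma,p_0,\beta):=\frac{\gamma p_0}{4}\exp\Bigl(-1-\frac{2\beta}{\gamma p_0}\Bigr).
\end{equation}
Let $\{\pi(k)\}_{k=0}^\infty$ be an absolute probability sequence and let $r\in[n]$. Suppose that each set $S\ni r$ satisfies at least one of the conditions
\[
\text{(a)}\ \ \lim_{k\to\infty}\pi_S(k)=1,\qquad\qquad
\text{(b)}\ \ \sum_{k=0}^\infty a_{S\bar S}(k)=\infty.
\]
Then $\pi_S(k)\ge\kappa^{n-|S|}$ for all $S\ni r$ and all $k$. In particular, $\pi_r(k)\ge\kappa^{n-1}$.
\end{proposition}

\begin{proof}
We use downward induction on $|S|$. The set $[n]$ has mass $1$. For a proper subset $S\ni r$, put
\[
y(k):=\pi_S(k),\qquad c:=\kappa^{n-|S|-1},\qquad \theta:=\gamma p_0c/4.
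\]
The inductive hypothesis gives $y(k)+\pi_j(k)\ge c$ for all $j\in\bar S$ and all $k$. Strong aperiodicity gives $y(k+1)\le y(k)/\gamma$. We must show that $y(k_0)\ge\kappa c$ for each $k_0$. Since $\kappa c\le\theta$, we may assume that $y(k_0)<\theta$.

Take any $k_1>k_0$ such that $y(k)<\theta$ for $k_0\le k<k_1$. For these $k$ we have $y(k+1)\le p_0c/4$, and hence $\pi_j(k+1)\ge c/2$ for every $j\in\bar S$. Let $U$ and $V$ be the sums of $a_{S\bar S}(k)$ and $a_{\bar SS}(k)$, respectively, over these $k$. Summing~\eqref{eq:balance} and using $V\ge p_0U-\beta$, we obtain
\[
-\theta\le y(k_1)-y(k_0)\le\frac{p_0c}{4}\,U-\frac c2\,V\le\frac c4\,(2\beta-p_0U).
\]
Therefore
\begin{equation}\label{eq:U}
U\le\gamma+2\beta/p_0.
\end{equation}

If $y$ stayed below $\theta$ from time $k_0$ on, then (a) would fail because $\theta<1$, and (b) would fail by~\eqref{eq:U}. So we may take $k_1$ to be the first time after $k_0$ with $y(k_1)\ge\theta$. Dropping the negative terms in~\eqref{eq:balance} and using $y(k+1)\le y(k)/\gamma$ gives
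\[
y(k+1)\le y(k)+y(k+1)\,a_{S\bar S}(k)\le y(k)\bigl(1+a_{S\bar S}(k)/\gamma\bigr).
\]
Thus $\theta\le y(k_1)\le y(k_0)e^{U/\gamma}$. By~\eqref{eq:U}, $y(k_0)\ge\theta e^{-1-2\beta/(\gamma p_0)}=\kappa c$.
\end{proof}

Condition (a) leads to the positivity theorem, and condition (b) to the uniqueness theorem.

\begin{theorem}[\textbf{Positivity}]\label{thm:main}
A strongly aperiodic stochastic chain belongs to $\pstar$ if and only if it is approximately reciprocal. In that case, with $\kappa$ as in~\eqref{eq:kappa}, we have $A(N:k)\ge\kappa^{n-1}I_n$ for all $N\ge k\ge0$, and one may take $p^*=\kappa^{n-1}/n$.
\end{theorem}

\begin{proof}
Necessity is Proposition~\ref{prop:nec}. For sufficiency, fix $N$ and $r$, and replace $A(k)$ by $I_n$ for all $k\ge N$. This preserves the constants $\gamma,p_0,\beta$. The new chain has the absolute probability sequence given by $\pi^T(k)=e_r^TA(N:k)$ for $k\le N$ and $\pi(k)=e_r$ for $k\ge N$. Every $S\ni r$ satisfies (a), so Proposition~\ref{prop:main} gives $(A(N:k))_{rr}\ge\kappa^{n-1}$.

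Hence $\frac1n\allone_n^TA(N:k)\ge\frac1n\kappa^{n-1}\allone_n^T$ for all $N\ge k$. Any limit sequence of $\frac1n\allone_n$ for the original chain inherits this bound.
\end{proof}

\begin{theorem}[\textbf{Uniqueness}]\label{thm:unique}
A strongly aperiodic and approximately reciprocal stochastic chain has exactly one absolute probability sequence if and only if $G^\infty$ is connected.
\end{theorem}

\begin{proof}
Existence follows from Remark~\ref{rem:limit}. If an edge of $G^\infty$ joins $S$ to $\bar S$, then at least one of $\sum_ka_{S\bar S}(k)$ and $\sum_ka_{\bar SS}(k)$ diverges. By~\eqref{eq:recip} both do, so $S$ satisfies (b).

Suppose that $G^\infty$ is connected. Then every non-empty proper subset satisfies (b), and $[n]$ satisfies (a). By Proposition~\ref{prop:main}, all entries of every absolute probability sequence are at least $\eta:=\kappa^{n-1}$. Given two such sequences $\pi,\pi'$, let $\lambda\in[0,1]$ be the largest number with $\pi'(k)\ge\lambda\pi(k)$ for all $k$. If $\lambda<1$, then
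\begin{equation}\label{eq:subtract}
\sigma(k):=\frac{\pi'(k)-\lambda\pi(k)}{1-\lambda}
\end{equation}
is also an absolute probability sequence, so $\sigma(k)\ge\eta\allone_n\ge\eta\pi(k)$. This gives $\pi'(k)\ge(\lambda+(1-\lambda)\eta)\pi(k)$ for all $k$, contrary to the choice of $\lambda$. Hence $\lambda=1$, and $\pi'(k)=\pi(k)$ because both vectors have sum $1$.

For the converse, let $C$ be a component of $G^\infty$ and let $r\in C$. The vectors $e_r^TA(N:k)$ obey~\eqref{eq:balance} for $k<N$ and give $C$ mass $1$ at time $N$. Summing~\eqref{eq:balance} with $S=C$ and passing to the limit, we see that every limit sequence $\pi$ of $e_r$ satisfies
\begin{equation}\label{eq:tail}
1-\pi_C(k)\le\sum_{\ell=k}^\infty a_{C\bar C}(\ell)\longrightarrow0\qquad\text{as }k\to\infty.
\end{equation}
Two disjoint sets cannot both have mass tending to $1$. Different components therefore give different absolute probability sequences.
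\end{proof}

\subsection{Some Interpretations of the Main Results}

\begin{enumerate}
\item \textit{Markov Chains:} Consider a walker who starts at $r$ and moves according to $A(N-1),A(N-2),\ldots$, where the chain is strongly aperiodic and approximately reciprocal. At every step, the walker lies in a given set $S\ni r$ with probability at least $\kappa^{n-|S|}$. Each excluded state costs one fixed factor in the bound. By comparison, each induction step in~\cite{pft} raises the preceding constant to a power greater than $n^2$.

\item \textit{Opinion Dynamics:} If $\pi_i(k)$ is read as the social power of agent $i$, Theorem~\ref{thm:main} provides powers that are at worst exponentially small in $n$, for fixed $\gamma,p_0,\beta$. Such powers do occur. For $p_0\in(0,1)$, take the static tridiagonal chain with $a_{i,i+1}=p_0/4$ and $a_{i+1,i}=1/4$. It is strongly aperiodic with $\gamma=1/2$, and it satisfies~\eqref{eq:recip} for every $\beta>0$ because $p_0a_{ij}\le a_{ji}$. Its stationary vector has entries proportional to $p_0^{i-1}$. By Theorem~\ref{thm:unique} there is no other absolute probability sequence, so $p^*\le p_0^{n-1}$.
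\end{enumerate}

\subsection{Continuous Time}

A \textit{continuous-time stochastic chain} is a family $\{A(t)\}_{t\ge0}$ of $n\times n$ matrices with zero row sums whose off-diagonal entries are non-negative and locally integrable. Let $\Phi(t,\tau)$, $t\ge\tau\ge0$, be the state-transition matrix of $\dot x=A(t)x$. We use the following standard facts~\cite{sontag,mh}. The matrix $\Phi(t,\tau)$ is stochastic, $\Phi(t,t)=I_n$, and $\Phi(t,\tau)=\Phi(t,s)\Phi(s,\tau)$ for $t\ge s\ge\tau$. Also, $\Phi(t,\tau)$ is absolutely continuous in $\tau$, with $\partial_\tau\Phi(t,\tau)=-\Phi(t,\tau)A(\tau)$ almost everywhere.

An absolute probability sequence is now a family of stochastic vectors with $\pi^T(\tau)=\pi^T(t)\Phi(t,\tau)$ for all $t\ge\tau\ge0$. Class $\pstar$ and $G^\infty$ are defined as before, with integrals in place of sums over time.

\begin{definition}[\textbf{Continuous-time Approximate Reciprocity}]
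The chain $\{A(t)\}_{t\ge0}$ is approximately reciprocal, with constants $p_0\in(0,1]$ and $\beta\in(0,\infty)$, if
\begin{equation}\label{eq:ct_recip}
p_0\int_{s_0}^{s_1}a_{S\bar S}(t)\,dt\le\int_{s_0}^{s_1}a_{\bar SS}(t)\,dt+\beta
\qquad\text{for all }S\subseteq[n]\text{ and }0\le s_0<s_1.
\end{equation}
\end{definition}

In~\cite{pft}, this inequality is imposed only between the points of a grid $\{t_k\}$ whose cells carry uniformly bounded weight. The grid tends to infinity, as is stated in~\cite{mh} and used in the proofs of~\cite{pft}. The next lemma shows that the two definitions agree in that setting. Hence the theorems below include Theorems 3 and 4 of~\cite{pft}.

\begin{lemma}
Suppose that $t_k\uparrow\infty$ and $\int_{t_k}^{t_{k+1}}a_{ij}(t)\,dt\le M<\infty$ for all $k$ and all $i\ne j$. If~\eqref{eq:ct_recip} holds whenever $s_0,s_1$ are grid points, then the chain is approximately reciprocal.
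\end{lemma}

\begin{proof}
Count $[0,t_0]$ as a cell, increasing $M$ if necessary. Any bounded interval consists of a possibly empty interval between grid points and at most two pieces, each inside one cell. Each piece contributes at most $n^2M$ to the integral of $a_{S\bar S}$. So~\eqref{eq:ct_recip} holds with $\beta+2p_0n^2M$ in place of $\beta$.
\end{proof}

Every absolute probability sequence is locally absolutely continuous and satisfies $\dot\pi^T=-\pi^TA$ almost everywhere. Thus~\eqref{eq:balance} becomes
\begin{equation}\label{eq:ct_balance}
\dot\pi_S(t)=\sum_{i\in S}\sum_{j\in\bar S}\bigl(\pi_i(t)a_{ij}(t)-\pi_j(t)a_{ji}(t)\bigr).
\end{equation}
Limit sequences exist as in Remark~\ref{rem:limit}. Indeed, if $w^T\Phi(N,k)$ converges for every integer $k$, then so does $w^T\Phi(N,t)=w^T\Phi(N,k)\Phi(k,t)$ for every $t\le k$.

\begin{proposition}\label{prop:ct}
Let $\{A(t)\}_{t\ge0}$ be a continuous-time stochastic chain satisfying~\eqref{eq:ct_recip}, and put $\kappa=\kappa(1,p_0,\beta)$. Let $\pi$ be an absolute probability sequence and let $r\in[n]$. Suppose that each $S\ni r$ satisfies (a) $\pi_S(t)\to1$ as $t\to\infty$, or (b) $\int_0^\infty a_{S\bar S}(t)\,dt=\infty$. Then $\pi_S(t)\ge\kappa^{n-|S|}$ for all $S\ni r$ and all $t\ge0$.
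\end{proposition}

\begin{proof}
We use the same induction, with $y=\pi_S$, $c=\kappa^{n-|S|-1}$, and $\theta=p_0c/4$. Suppose that $y(s_0)<\theta$. On any interval $[s_0,s_1)$ where $y<\theta$, we have $\pi_j\ge c/2$ for all $j\in\bar S$. Let $U$ and $V$ be the integrals of $a_{S\bar S}$ and $a_{\bar SS}$ over this interval. By~\eqref{eq:ct_balance} and~\eqref{eq:ct_recip},
\[
-\theta\le\frac{p_0c}{4}\,U-\frac c2\,V\le\frac c4\,(2\beta-p_0U),
\]
so $U\le1+2\beta/p_0$. Under either (a) or (b), the continuous function $y$ therefore reaches $\theta$ at a first time $s_1>s_0$. Since $\dot y\le a_{S\bar S}\,y$ almost everywhere, $\theta\le y(s_0)e^U$. Hence $y(s_0)\ge\kappa c$.
\end{proof}

\begin{theorem}[\textbf{Positivity in Continuous Time}]\label{thm:ct_main}
A continuous-time stochastic chain belongs to $\pstar$ if and only if it is approximately reciprocal in the sense of~\eqref{eq:ct_recip}.
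\end{theorem}

\begin{proof}
If $\pi(t)\ge p^*\allone_n$ for all $t$, integrating~\eqref{eq:ct_balance} gives~\eqref{eq:ct_recip} with $p_0=p^*$ and $\beta=1$. Conversely, replacing $A(t)$ by zero for $t\ge N$ preserves~\eqref{eq:ct_recip}. For this chain, $\pi^T(t)=e_r^T\Phi(N,\min\{t,N\})$ is an absolute probability sequence satisfying (a) for every $S\ni r$. Proposition~\ref{prop:ct} gives $\Phi(N,t)\ge\kappa^{n-1}I_n$ for $t\le N$. So any limit sequence of $\frac1n\allone_n$ for the original chain has all entries at least $\kappa^{n-1}/n$.
\end{proof}

\begin{theorem}[\textbf{Uniqueness in Continuous Time}]\label{thm:ct_unique}
A continuous-time stochastic chain satisfying~\eqref{eq:ct_recip} has exactly one absolute probability sequence if and only if $G^\infty$ is connected.
\end{theorem}

\begin{proof}
If $G^\infty$ is connected, then~\eqref{eq:ct_recip} gives (b) for every non-empty proper subset. By Proposition~\ref{prop:ct}, every absolute probability sequence has all entries at least $\kappa^{n-1}$, and the subtraction argument~\eqref{eq:subtract} applies unchanged. Conversely, let $C$ be a component and let $r\in C$. Integrating~\eqref{eq:ct_balance} shows that every limit sequence of $e_r$ satisfies $1-\pi_C(t)\le\int_t^\infty a_{C\bar C}(s)\,ds\to0$. Different components thus give different sequences.
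\end{proof}

\section{Applications}\label{sec:applications}

We return to discrete time and recover two further results of~\cite{pft}. Neither is needed for the theorems above.

\subsection{Infinite Flow Stability}

The following is the deterministic case of~\cite[Corollary 1(i)]{pft}, which is obtained there from the convergence theory of Class $\pstar$.

\begin{corollary}
For a strongly aperiodic and approximately reciprocal stochastic chain, $\lim_{N\to\infty}A(N:k)$ exists for every $k$. Rows of the limit whose indices lie in the same component of $G^\infty$ are equal.
\end{corollary}

\begin{proof}
Fix a component $C$, and let $\Pi$ be the set of absolute probability sequences with $\pi_C(k)\to1$. For a member of $\Pi$, a set $S$ that meets $C$ either contains $C$ and satisfies (a), or is joined to $\bar S$ by an edge of $G^\infty$ and satisfies (b). By Proposition~\ref{prop:main}, all entries indexed by $C$ are at least $\eta=\kappa^{n-1}$. For $\sigma,\pi\in\Pi$ and $j\in[n]$, it follows that
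\[
\sigma_j(k)-\eta\pi_j(k)=\sum_{i=1}^n\bigl(\sigma_i(N)-\eta\pi_i(N)\bigr)(A(N:k))_{ij}\ge-\eta\,\pi_{\bar C}(N).
\]
Letting $N\to\infty$ gives $\sigma(k)\ge\eta\pi(k)$. The operation~\eqref{eq:subtract} preserves $\Pi$, so the subtraction argument shows that $\Pi$ has at most one member. By~\eqref{eq:tail}, every limit sequence of every $e_r$ with $r\in C$ lies in $\Pi$. By Remark~\ref{rem:limit}, the rows $e_r^TA(N:k)$, $r\in C$, therefore converge to a common limit.
\end{proof}

\subsection{Approximately Stochastic Chains}

The next statement is~\cite[Proposition 2]{pft} with an explicit constant.

\begin{corollary}
Let $\{A(k)\}_{k=0}^\infty$ be non-negative $n\times n$ matrices with row sums at most $1$ and diagonal entries at least $\gamma>0$. Suppose that~\eqref{eq:recip} holds and that $\sum_{k=0}^\infty\allone_n^T(\allone_n-A(k)\allone_n)\le\Delta<\infty$. Then
\[
A(N:k)\ge\kappa(\gamma,p_0,\beta+p_0\Delta)^n\,I_n\qquad\text{for all }N\ge k\ge0.
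\]
\end{corollary}

\begin{proof}
Add an absorbing state $n+1$ that receives the missing weight of each row. The new off-diagonal entries have total weight at most $\Delta$ over all time. The enlarged chain is therefore stochastic, strongly aperiodic, and approximately reciprocal, with constants $\gamma,p_0,\beta+p_0\Delta$. Its products have $A(N:k)$ as their upper-left block, so Theorem~\ref{thm:main} gives the bound.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The conservation law~\eqref{eq:balance}, used in~\cite{pft} to show that approximate reciprocity is necessary for Class $\pstar$, also shows that it is sufficient for strongly aperiodic chains. One only has to treat the sets of states in decreasing order of size. The resulting estimate gives the uniqueness criterion as well, and its proof carries over to continuous time. Exponential decay of the bound in $n$ cannot be avoided, but we have not tried to optimize its dependence on $\gamma$, $p_0$, and $\beta$.

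\begin{thebibliography}{99}

\bibitem{kolmogorov} A.~Kolmogoroff, ``Zur Theorie der Markoffschen Ketten,'' \emph{Mathematische Annalen}, vol.~112, pp.~155--160, 1936.

\bibitem{pft} R.~Parasnis, M.~Franceschetti, and B.~Touri, ``A Perron-Frobenius theorem for strongly aperiodic stochastic chains,'' arXiv:2204.00573.

\bibitem{touri} B.~Touri, \emph{Product of Random Stochastic Matrices and Distributed Averaging}. Springer, 2012.

\bibitem{blackwell} D.~Blackwell, ``Finite non-homogeneous chains,'' \emph{Annals of Mathematics}, vol.~46, pp.~594--599, 1945.

\bibitem{tn} B.~Touri and A.~Nedi\'c, ``Product of random stochastic matrices,'' arXiv:1110.1751.

\bibitem{bm} S.~Bolouki and R.~P. Malham\'e, ``Consensus algorithms and the decomposition-separation theorem,'' arXiv:1303.6674.

\bibitem{mh} S.~Martin and J.~M. Hendrickx, ``Continuous-time consensus under non-instantaneous reciprocity,'' arXiv:1409.8332.

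\bibitem{xia} W.~Xia, G.~Shi, Z.~Meng, M.~Cao, and K.~H. Johansson, ``Persistent flows and non-reciprocal interactions in deterministic networks,'' arXiv:1705.07532.

\bibitem{lorenz} J.~Lorenz, ``A stabilization theorem for dynamics of continuous opinions,'' arXiv:0708.2981.

\bibitem{chazelle} B.~Chazelle, ``The total $s$-energy of a multiagent system,'' arXiv:1004.1447.

\bibitem{ht} J.~M. Hendrickx and J.~N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems (extended version),'' arXiv:1102.2361.

\bibitem{egc} S.~Bolouki, R.~P. Malham\'e, M.~Siami, and N.~Motee, ``\'Eminence grise coalitions: On the shaping of public opinion,'' \emph{IEEE Transactions on Control of Network Systems}, vol.~4, 2017.

\bibitem{sontag} E.~D. Sontag, \emph{Mathematical Control Theory: Deterministic Finite Dimensional Systems}, 2nd ed. Springer, 1998, Appendix~C.

\end{thebibliography}

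\end{document}
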